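# A Short Convergence Proof and Data-Rate Analysis for the Quantized Subgradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of the convergence theorem of Yi and Hong for quantized distributed optimization. The theorem says that all agents converge to one minimizer of a sum of convex functions. It assumes that a minimizer exists, the subgradients are bounded, the undirected network is uniformly jointly connected, and the gain, step-sizes and quantization levels satisfy explicit conditions. We estimate a copy of the algorithm that cannot saturate, and then observe that the copy is the algorithm itself. The original constants are covered. If link outages are also bounded in length, the same estimate shows that three levels suffice for a small gain and suitable step-sizes, on switching as well as fixed graphs. With a sign quantizer, two levels suffice.

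**Index Terms**—Data rate, distributed optimization, quantizer saturation, subgradient algorithm.

## I. INTRODUCTION

Many estimation and allocation tasks ask a network of agents to minimize a sum of convex functions, each known to one agent only. Distributed subgradient algorithms do this by combining local descent with averaging between neighbors [1].

Over digital channels the exchanged values must be quantized, and a fixed resolution leaves a residual term in the error bounds [2]. For average consensus, the residual can be removed by quantizing prediction errors on a shrinking scale, on fixed graphs [3] and on switching graphs [4]. The difficulty is then to show that the quantizers do not saturate.

Yi and Hong [5] brought this technique to optimization. They proved exact convergence over switching graphs [5, Th. 4.2], and gave five-level and three-level designs for switching and fixed graphs, respectively [5, Ths. 4.4 and 4.11]. Their proof carries saturation and disagreement through a joint induction on stacked vectors. It uses three auxiliary lemmas, one imported from [4], and a second induction in an eigenbasis for fixed graphs. Later, a one-bit result was reported for an event-triggered scheme [6], whose proof we have not compared with ours. Convergence rates for a related algorithm were obtained in [7] for a fixed graph, a compact constraint set and sufficiently many bits.

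Our aim is a simpler proof for the algorithm of [5]. The contributions are as follows.

- We remove the joint induction. Once the subgradients are frozen and saturation is switched off, each coordinate obeys a linear recursion with bounded input. A one-line scalar comparison then shows that switching saturation off changed nothing.
- We prove [5, Th. 4.2] at full strength, under slightly weaker hypotheses. The only lemma is proved in the Appendix, and it also repairs a step in [5].
- We read both data-rate theorems off the same estimate. Fixed graphs need no separate analysis, and the five levels for switching graphs drop to three.

The ingredients have precedents. Kar and Moura [8] study a bounded quantizer through the paths of an unbounded one, for dithered consensus. Our lemma uses a telescoping argument familiar from persistent excitation [9] and from the detectability lemma [10]. The passage from consensus to optimality is the standard quasi-Fejér argument, as in [5] and [11].

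Section II sets up the problem. Section III presents the algorithm and the basic estimate, which is proved in the Appendix. Section IV derives the main results, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\mathbf 1$ is the all-ones vector. For $v\in\mathbb R^n$, put $\operatorname{osc}(v)=\max_{i,j}|v_i-v_j|$. This is a seminorm, and $\operatorname{osc}(v)\le\sqrt2\,\|v\|$. The second smallest eigenvalue of a symmetric matrix is $\lambda_2$, and $\preceq$ is the positive semidefinite order.

## II. PROBLEM FORMULATION

There are $n\ge2$ agents, and agent $i$ knows a convex function $f_i:\mathbb R^m\to\mathbb R$. Their goal is to minimize $f=\sum_{i=1}^n f_i$.

**Assumption 1:** The set $X^*$ of minimizers of $f$ is nonempty. The minimum value is written $f^*$.

**Assumption 2:** Every subgradient $g$ of every $f_i$ satisfies $\|g\|_\infty\le C_g$.

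### A. Communication Network

At time $k\ge1$ the agents communicate over an undirected graph $\mathcal G(k)$ without self-loops. Its adjacency entries are $a_{ij}(k)\in\{0,1\}$, its neighbor sets are $\mathcal N_i(k)$, and its Laplacian is $L(k)$. All degrees are at most $d$. Nothing is sent at time $0$, so we let $\mathcal G(0)$ have no edges.

A *link* is a pair $(i,j)$ with $a_{ij}(k)=1$ for some $k$. It is *active* at such times and *idle* otherwise.

**Assumption 3:** There are an integer $T\ge1$ and $\rho>0$ such that every *block* $J=\{lT+1,\dots,(l+1)T\}$, $l\ge0$, satisfies
$$\lambda_2\Big(\sum_{p\in J}L(p)\Big)\ge\rho(T+1).$$

### B. Quantization Rule and Encoder-Decoder Scheme

A map $Q:\mathbb R\to\mathbb R$ is a *quantizer of range* $K\ge0$ if
$$|Q(\zeta)-\zeta|\le\tfrac12\quad\text{whenever}\quad|\zeta|\le K+\tfrac12. \tag{1}$$
It acts on vectors coordinatewise. The $(2K+1)$-level uniform quantizer of [5], which rounds to a nearest integer in $\{-K,\dots,K\}$, has range $K$. The two-level *sign quantizer*, equal to $\frac12$ for $\zeta\ge0$ and $-\frac12$ otherwise, has range $\frac12$.

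At time $k\ge1$, link $(i,j)$ has a quantizer $Q_{ij}^k$ of range $K_{ij}(k)$. An estimate $\xi_{ij}$ of the state $x_i\in\mathbb R^m$ starts at $\xi_{ij}(0)=0$ and evolves by
$$\zeta_{ij}(k)=\frac{x_i(k)-\xi_{ij}(k-1)}{s(k-1)},\qquad \xi_{ij}(k)=\xi_{ij}(k-1)+a_{ij}(k)\,s(k-1)\,Q_{ij}^k\big(\zeta_{ij}(k)\big), \tag{2}$$
where $s(k)>0$ is a common scale. When the link is active, agent $i$ sends $Q_{ij}^k(\zeta_{ij}(k))$ to agent $j$. Both agents therefore know $\xi_{ij}(k)$.

## III. QUANTIZED OPTIMIZATION ALGORITHM

We first recall the iteration of [5], and then state the condition on the quantizers.

### A. Quantized Subgradient Optimization Algorithm

For $k\ge0$, agent $i$ picks any $g_i(k)\in\partial f_i(x_i(k))$ and sets
$$x_i(k+1)=x_i(k)+h\sum_{j\in\mathcal N_i(k)}\big(\xi_{ji}(k)-\xi_{ij}(k)\big)-h\,s(k)\,g_i(k). \tag{3}$$
Write $s_0=s(0)$ and
$$\beta=\Big(1-\frac{h\rho}{T+1}\Big)^{1/(2T)}.$$

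**Assumption 4:** The initial states satisfy $\|x_i(0)\|_\infty\le C_x$ and $\|x_i(0)-x_j(0)\|_\infty\le C_\delta$. The gain satisfies $0<h<1/(2d)$. For some $\gamma\in(\beta,1)$, we have $s(k+1)\ge\gamma s(k)$ for all $k\ge0$.

The eigenvalues of $L(k)$ lie in $[0,2d]$, so $0\preceq hL(k)\preceq I$. Assumption 3 then gives $h\rho(T+1)\le T$. Hence $\beta$ is well defined, and
$$\beta^{2T}\ge1-\frac{T}{(T+1)^2}\ge\frac34. \tag{4}$$

### B. Quantization Level Update Rule

Define
$$C=\frac d\gamma+C_g,\qquad R=2\sqrt n\Big(\frac{C_\delta}{\gamma s_0}+\frac{hC}{\gamma-\beta}\Big),\qquad \mu=h(dR+C)+\frac{1-\gamma}{2\gamma}.$$
The *level rule* asks that on each link there be real numbers $\kappa_{ij}(k)\le K_{ij}(k)$, $k\ge1$, with
$$\kappa_{ij}(1)\ge\frac{C_x}{s_0}+hC_g-\frac12,\qquad \kappa_{ij}(k+1)\ge\mu+\frac{1-a_{ij}(k)}{\gamma}\,\kappa_{ij}(k). \tag{5}$$

**Theorem 3.1:** Suppose that Assumptions 2–4 and the level rule hold. Then every run of (2)–(3) satisfies, for all $k\ge1$,
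$$\|x_i(k)-x_j(k)\|_\infty\le R\,s(k)\quad\text{for all agents } i,j, \tag{6}$$
$$\|\zeta_{ij}(k)\|_\infty\le K_{ij}(k)+\tfrac12\quad\text{for all links }(i,j). \tag{7}$$

The Appendix contains the proof.

**Remark 3.2:** The hypotheses of [5] imply ours. There the ratios $s(k+1)/s(k)$ are nondecreasing and lie in $(\beta,1)$, so we may take $\gamma=s(1)/s(0)$. The update rule [5, (12)] is (5) with $\kappa_{ij}=K_{ij}$ and with $\mu$ replaced by
$$\nu=2\sqrt{mn}\,hd\Big(\frac{C_\delta+2hs_0C_g}{\gamma s_0}+\frac{hC}{\gamma-\beta}\Big)+hC+\frac{1-\gamma}{2\gamma}\ \ge\ \mu .$$
We do not need the further assumption in [5] that every link is active infinitely often.

## IV. MAIN RESULTS

We deduce convergence from (6), and then obtain the data rates by solving (5).

### A. Jointly Connected Topology

By Remark 3.2, the following statement contains [5, Th. 4.2].

**Theorem 4.1:** Suppose that Assumptions 1–4 and the level rule hold, and that
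$$\sum_k s(k)=\infty,\qquad\sum_k s(k)^2<\infty. \tag{8}$$
Then for every run of (2)–(3) there is $x^*\in X^*$ such that $x_i(k)\to x^*$ for all $i$.

*Proof:* Let $y(k)=\frac1n\sum_i x_i(k)$. The exchange terms in (3) cancel in pairs, so
$$y(k+1)=y(k)-\frac{h\,s(k)}n\sum_i g_i(k).$$
Fix $z\in X^*$ and $k\ge1$. By (6), $\|x_i(k)-y(k)\|_\infty\le Rs(k)$. The subgradient inequality, first at $x_i(k)$ and then at $y(k)$, gives
$$\begin{aligned}g_i(k)^\top(y(k)-z)&\ge f_i(x_i(k))-f_i(z)-mC_gR\,s(k)\\&\ge f_i(y(k))-f_i(z)-2mC_gR\,s(k).\end{aligned}$$
Put
$$V_k(z)=\|y(k)-z\|^2+hmC_g(4R+hC_g)\sum_{p\ge k}s(p)^2 .$$
Expanding $\|y(k+1)-z\|^2$ yields
$$V_{k+1}(z)\le V_k(z)-\frac{2h}n\,s(k)\big(f(y(k))-f^*\big). \tag{9}$$

Thus $y(k)$ is bounded and $\sum_k s(k)(f(y(k))-f^*)<\infty$. Since $\sum_k s(k)=\infty$, we have $\liminf_k f(y(k))=f^*$. By continuity of $f$, a subsequence of $y(k)$ converges to some $x^*\in X^*$.

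Along that subsequence $V_k(x^*)\to0$. By (9), $V_k(x^*)$ is nonincreasing, so the whole sequence tends to $0$. Hence $y(k)\to x^*$, and (6) gives $x_i(k)\to x^*$. ∎

To bound the number of levels uniformly, we use the same additional assumption as [5].

**Assumption 5:** There is an integer $T_r\ge1$ such that no link is idle at $T_r$ consecutive times $k\ge1$.

**Theorem 4.2:** Suppose that Assumptions 1–3 and 5 hold. There is $h_0>0$, depending only on $n,d,T,\rho,T_r,C_g$, with the following property. Take $0<h<h_0$, any positive $s_0\ge2\max_i\|x_i(0)\|_\infty$, and
$$\gamma=\frac{1+\beta}2,\qquad s(k)=\frac{\gamma s_0}{\gamma+(1-\gamma)k}. \tag{10}$$
Then, for any quantizers of ranges $K_{ij}(k)\ge\frac12$, all agents in (2)–(3) converge to a common point of $X^*$. In particular, the three-level uniform quantizer suffices, and so does the sign quantizer.

*Proof:* Let $0<h<1/(2d)$. The sequence (10) satisfies (8), and its ratios $s(k+1)/s(k)$ increase from $\gamma$ toward $1$. So Assumption 4 holds with $C_x=s_0/2$ and $C_\delta=s_0$.

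From $1-\beta^{2T}\le2T(1-\beta)$ we get
$$\frac h{\gamma-\beta}=\frac{2h}{1-\beta}\le\frac{4T(T+1)}\rho .$$
As $h\to0$, therefore, $\gamma\to1$ while $C$ and $R$ stay bounded, and so $\mu\to0$. Choose $h_0\le1/(2d)$ such that $T_r\mu\gamma^{-T_r}\le\frac12$ whenever $0<h<h_0$.

Set $\kappa_{ij}(1)=\mu$, which is allowed because $\mu\ge hC_g$. Define the later values by equality in (5). Let $\tau\le T_r-1$ be the number of consecutive idle times immediately before $k$, not counting time $0$. Then
$$\kappa_{ij}(k)=\mu(1+\gamma^{-1}+\dots+\gamma^{-\tau})\le T_r\mu\gamma^{-T_r}\le\tfrac12\le K_{ij}(k).$$
The level rule holds, and Theorem 4.1 applies. ∎

**Remark 4.3:** The five-level design behind [5, Th. 4.4] is the schedule [5, (26)] with $K_{ij}(k)\in\{1,2\}$. Theorem 4.2 covers that schedule and shows that the larger value is unnecessary under (10). With the sign quantizer, each message has $m$ bits.

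### B. Fixed Topology

Let the graph be fixed, with Laplacian $L$, and use the same quantizer on all links at all times. By (2), $\xi_{ij}(k)$ does not depend on $j$. Each agent thus needs only one encoder, and (2)–(3) is the broadcast algorithm [5, (27)–(29)].

**Corollary 4.4:** Suppose that the fixed graph is connected and Assumptions 1 and 2 hold. With parameters chosen as in Theorem 4.2, the broadcast algorithm brings all agents to a common point of $X^*$, using either the three-level uniform quantizer or the sign quantizer.

*Proof:* Apply Theorem 4.2 with $T=T_r=1$ and $\rho=\lambda_2(L)/2$. ∎

**Remark 4.5:** These parameters also satisfy [5, Assumption 7], since $h<1/(2d)\le1/\lambda_{\max}(L)$ and $\gamma>\beta>1-h\lambda_2(L)$. The corollary therefore contains [5, Th. 4.11]. The intermediate fixed-graph criterion [5, Th. 4.10] has different constants, and is neither used nor reproved here.

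## V. CONCLUSION

The convergence theorem and the two data-rate theorems of [5] follow from one estimate for a linear recursion with bounded input. The level rule is the scalar inequality obeyed by the quantizer inputs when saturation is switched off. The only property of the quantizers that is used is (1), which is why uniform and sign quantizers are covered together.

## APPENDIX
## PROOF OF THEOREM 3.1

Put $W(k)=I-hL(k)$ and $\Phi(k,r)=W(k-1)\cdots W(r)$, with $\Phi(r,r)=I$. The following lemma replaces the contraction estimate that [5] imports from [4].

**Lemma A.1:** Suppose that Assumption 3 holds and $0<h<1/(2d)$. For $1\le r\le k$ and $v\in\mathbb R^n$,
$$\operatorname{osc}\big(\Phi(k,r)v\big)\le2\beta^{k-r}\|v\|.$$

*Proof:* Subtracting its mean from $v$ preserves the left side and does not increase the right side. So assume $v\perp\mathbf 1$. Then $v(p)=\Phi(p,r)v$ is orthogonal to $\mathbf 1$ for all $p\ge r$.

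Consider the seminorms $|w|_p=(h\,w^\top L(p)w)^{1/2}$. Since $0\preceq hL(p)\preceq I$, we have $\|hL(p)w\|\le|w|_p\le\|w\|$. With $\varepsilon_p=|v(p)|_p$, it follows that
$$\|v(p+1)-v(p)\|\le\varepsilon_p,\qquad\|v(p+1)\|^2\le\|v(p)\|^2-\varepsilon_p^2. \tag{11}$$

Let $J=\{t,\dots,t+T-1\}$ be a block with $t\ge r$. By Assumption 3, some $p\in J$ has $|v(t)|_p^2\ge h\rho\|v(t)\|^2$. The triangle inequality, (11) and the Cauchy–Schwarz inequality give
$$h\rho\|v(t)\|^2\le\big(\varepsilon_p+\|v(p)-v(t)\|\big)^2\le\Big(\sum_{q\in J}\varepsilon_q\Big)^2\le T\big(\|v(t)\|^2-\|v(t+T)\|^2\big).$$
Since $1-h\rho/T\le\beta^{2T}$, we obtain $\|v(t+T)\|\le\beta^T\|v(t)\|$.

The blocks contained in $\{r,\dots,k-1\}$ cover all but at most $2T$ of these times, and no step increases the norm. By (4),
$$\operatorname{osc}(v(k))\le\sqrt2\,\beta^{k-r-2T}\|v\|\le\tfrac{4\sqrt2}3\,\beta^{k-r}\|v\|\le2\beta^{k-r}\|v\|.\qquad∎$$

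*Proof of Theorem 3.1:* Fix a run and regard its subgradients $g_i(k)$ as given data. Then (2)–(3) act on each coordinate separately, so we may take $m=1$.

Form a copy of (2)–(3) with the same initial states and the same $g_i(k)$, but redefine $Q_{ij}^k(\zeta)=\zeta$ for $|\zeta|>K_{ij}(k)+\frac12$. By (1), every quantization error in the copy is at most $\frac12$.

It suffices to prove (6) and (7) for the copy. Indeed, (7) says that the redefined values are never used, so the copy solves the original recursions and coincides with the given run. From now on, all variables belong to the copy.

*Proof of (6).* If $(i,j)$ is active at time $k$, then (2) gives
$$|\xi_{ij}(k)-x_i(k)|\le\frac{s(k-1)}2\le\frac{s(k)}{2\gamma}. \tag{12}$$
For $x=(x_1,\dots,x_n)^\top$ and $k\ge0$, we can therefore write (3) as
$$x(k+1)=W(k)x(k)+h\,s(k)\,u(k),\qquad\|u(k)\|_\infty\le C. \tag{13}$$
Since $W(0)=I$, for $k\ge1$ we have
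$$x(k)=\Phi(k,1)x(0)+h\sum_{r=0}^{k-1}s(r)\,\Phi(k,r+1)u(r).$$
Replacing $x(0)$ by $x(0)-x_1(0)\mathbf 1$ does not change the oscillation. Apply Lemma A.1 to each term, and then use $s(r)\le\gamma^{r-k}s(k)$ and $\beta<\gamma$:
$$\operatorname{osc}(x(k))\le2\sqrt n\Big(\beta^{k-1}C_\delta+hC\sum_{r=0}^{k-1}\beta^{k-1-r}s(r)\Big)\le2\sqrt n\Big(\frac{C_\delta}{\gamma s_0}+\frac{hC}{\gamma-\beta}\Big)s(k).$$
This is (6).

*Proof of (7).* By (6) and (13), $|x_i(k+1)-x_i(k)|\le h(dR+C)s(k)$ for $k\ge1$. The gap $|x_i(k)-\xi_{ij}(k)|$ is at most $s(k-1)/2$ if the link is active, by (12). It equals $s(k-1)|\zeta_{ij}(k)|$ if the link is idle.

Add the increment to the gap and divide by $s(k)\ge\gamma s(k-1)$. For $e(k)=|\zeta_{ij}(k)|-\frac12$, both cases read
$$e(k+1)\le\mu+\frac{1-a_{ij}(k)}\gamma\,e(k).$$
Also $\zeta_{ij}(1)=x_i(0)/s_0-hg_i(0)$, so $e(1)\le\kappa_{ij}(1)$. Comparison with (5) gives $e(k)\le\kappa_{ij}(k)\le K_{ij}(k)$ for all $k\ge1$. This is (7). ∎

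**Remark A.2:** The estimate [5, (41)] replaces $\lfloor k/T\rfloor$ by $k/T$ in the exponent of a number below one. This can fail, for example when $n=T=2$, $m=k=1$ and $\mathcal G(1)$ has no edges. Lemma A.1 pays a factor $4/3$ for incomplete blocks and recovers it from $\operatorname{osc}(v)\le\sqrt2\,\|v\|$. The published constant $\nu$ is therefore valid as it stands.

## REFERENCES

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[2] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "Distributed subgradient methods and quantization effects," arXiv:0803.1202, 2008.

[3] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] T. Li and L. Xie, "Distributed consensus over digital networks with limited bandwidth and time-varying topologies," *Automatica*, vol. 47, 2011.

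[5] P. Yi and Y. Hong, "Quantized subgradient algorithm and data-rate analysis for distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[6] H. Li, S. Liu, Y. C. Soh, and L. Xie, "Event-triggered communication and data rate constraint for distributed optimization of multiagent systems," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 48, 2018.

[7] T. T. Doan, S. T. Maguluri, and J. Romberg, "Fast convergence rates of distributed subgradient methods with adaptive quantization," arXiv:1810.13245, 2018.

[8] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Quantized data and random link failures," arXiv:0712.1609.

[9] B. D. O. Anderson and C. R. Johnson, Jr., "Exponential convergence of adaptive identification and control algorithms," *Automatica*, vol. 18, 1982.

[10] A. Anshu, I. Arad, and T. Vidick, "A simple proof of the detectability lemma and spectral gap amplification," arXiv:1602.01210, 2016.

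[11] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," arXiv:1303.2289, 2013.
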